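# Θ(log³ T) Spikes per Input Event: Optimal Deterministic Differential Coding for Deep Nonexpansive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential coding converts an Artificial Neural Network (ANN) to a Spiking Neural Network (SNN) whose neurons transmit only changes, so that energy should follow the activity of the input. This article determines how far this holds in the worst case. We consider networks whose layers are 1-Lipschitz in the Euclidean norm. Every neuron runs the same deterministic causal rule and must stay within $\theta$ of its own activation during $T$ time-steps. In this setting, the best achievable number of spikes per input event in the busiest layer, amortized over the stream, is $\Theta(\log^3T/\theta^2)$. The upper bound holds at every width and depth, and is attained by a new training-free scheme, dyadic differential coding. The lower bound holds even for neurons with unlimited memory and real-valued spikes. The usual threshold-based differential neurons are exponentially worse: on explicit networks of this class, their spike count grows geometrically with depth.

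## 1 Introduction

Spiking Neural Networks (SNNs) are attractive because their computation is event-driven. A synapse on a neuromorphic chip works only when a spike arrives (Davies et al., 2018), so the spike count is the standard measure of energy. Accurate deep SNNs are commonly obtained by converting trained Artificial Neural Networks (ANNs) (Cao et al., 2015; Rueckauer et al., 2017). Under rate coding, however, converted neurons keep firing even when nothing changes.

Huang et al. (2025) addressed this with differential coding. A spike corrects a stored activation value, and a neuron is silent while that value is accurate enough. The same principle underlies change-based networks for video (O'Connor & Welling, 2017; Dutson et al., 2022). The aim is a network whose cost is governed by how much its input changes, however large the network is.

Depth is the obstacle to such a guarantee. A spiking neuron turns a gradual change into a jump, and the next layer must follow that jump. A rule that saves spikes in one layer may therefore create many more in later layers. To our knowledge, it was not known whether any neuron bounds the spikes per input event independently of both depth and width, even when the ANN itself amplifies nothing.

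In this article, we show that such a neuron exists and determine the optimal order of its cost. We study nonexpansive networks, in which every layer is 1-Lipschitz, over $T$ time-steps and with a tolerance $\theta$ at each neuron.

Our contributions are the following:

- We show that threshold-based differential neurons suffer *spike avalanches*. With a fixed threshold, one event per step on three input pixels can cause $\Omega((4/3)^l)$ spikes per step in layer $l$. The neuron of Huang et al. (2025) has an avalanche even on a static input.
- We introduce *dyadic differential coding*. In every layer of every nonexpansive network, it emits at most $2(1+\log_2T)^3/\theta^2$ spikes per input event, amortized over the stream.
- We prove a matching lower bound for every deterministic causal rule that is shared by all neurons and has tolerance $\theta$. The hard instances are ReLU networks of logarithmic depth and polynomial width. A single layer needs only $O(\log^2T/\theta^2)$ spikes per event, so depth provably raises the cost.

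## 2 Related Works

### 2.1 Coding Schemes for ANN-to-SNN Conversion

Rate-based conversion has been improved by weight normalization (Rueckauer et al., 2017) and by retraining with quantized activations (Bu et al., 2022). Weighted spikes (Kim et al., 2018), sign gradient descent neurons (Oh & Lee, 2024) and differential coding (Huang et al., 2025) change the code itself. Recent analyses treat the tradeoff between latency and accuracy (Yan et al., 2026) and the lag with which an SNN follows a stream (Oh & Lee, 2026). Our subject is the number of spikes needed at a given tolerance.

### 2.2 Change-Based Inference

Sigma-delta networks (O'Connor & Welling, 2017), delta networks (Neil et al., 2017) and event neural networks (Dutson et al., 2022) transmit once the accumulated change is large enough. This bounds the error of each neuron, and the savings are established experimentally. Skip-convolutions (Habibian et al., 2021) discard small differences between consecutive frames, so their error can drift. Our neuron also discards small differences, but it takes them along a tree of logarithmic height.

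### 2.3 Dyadic Tracking and Its Lower Bounds

The tree we use is due to Fenwick (1994). Lee & Vempala (2021) use a dyadic schedule, with a threshold reduced by a logarithmic factor, to maintain one slowly changing vector. Our one-layer bound is the classical Rademacher–Menshov argument (see Lewko & Lewko, 2012). These results concern a single tracked signal rather than a cascade. Rounding toward zero is a classical way to prevent parasitic oscillations in digital filters (Fettweis & Meerkötter, 1975), and we apply it to the increments along the tree.

Binary trees also solve private continual counting (Dwork et al., 2010; Chan et al., 2011). Optimal or nearly optimal lower bounds were recently proved for that problem and for the associated matrix factorizations (Bairaktari et al., 2026; Bhowmik & Hasan, 2026; Lin et al., 2026). Like Bairaktari et al., we accumulate small gains along nested intervals, but we use none of these results. Our separation argument is in the spirit of the lossless S-procedure (Megretski & Treil, 1993).

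## 3 Preliminaries

Logarithms have base 2, and $\|\cdot\|$ is the Euclidean or spectral norm.

### 3.1 Converted Networks on Input Streams

An ANN is a sequence of maps $F^l:\mathbb R^{n_{l-1}}\to\mathbb R^{n_l}$, $1\le l\le L$, with Lipschitz constants $\Lambda_l$. Put $\Gamma_l=\Lambda_1\cdots\Lambda_l$. The network is *nonexpansive* if every $\Lambda_l\le1$. ReLU networks with $\|W^l\|\le1$ are examples.

An input stream is a sequence $x[0],\dots,x[T]\in[0,1]^{n_0}$. Its *number of events* is

$$V=\sum_{t=1}^T\|x[t]-x[t-1]\|_1 .\tag{1}$$

For a binary stream, $V$ counts pixel flips.

**Definition 3.1.** A *neuron model* is a deterministic map $\mathcal N$ from real paths $y[0],\dots,y[T]$ to real paths $z[0],\dots,z[T]$, such that $z[0]=y[0]$ and $z[t]$ depends only on $y[0],\dots,y[t]$. It has *tolerance* $\theta$ if $|z[t]-y[t]|\le\theta$ for every path and every $t$.

We call $y$ the target and $z$ the encoded activation. The model may depend on $T$ and $\theta$, may read the clock, and may have unlimited memory. Conversion places a copy of it at every unit:

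$$z^0=x,\qquad y^l[t]=F^l(z^{l-1}[t]),\qquad z^l_i=\mathcal N(y^l_i).\tag{2}$$

Thus the initial frame is evaluated exactly, and afterwards only changes of $z^l$ are transmitted. In a nonexpansive network, the triangle inequality shows that $z^L[t]$ is within $\theta\sum_l\sqrt{n_l}$ of the ANN output, just as for activations rounded with error $\theta$.

Let $S(z)$ be the number of steps $t\ge1$ with $z[t]\ne z[t-1]$, and let $S^l=\sum_iS(z^l_i)$. Here a change of any size counts as one spike. Our upper bound also holds when each change is paid for in spikes of a fixed amplitude. Define

$$\operatorname{cost}(\mathcal N)=\sup\, S^l/V,\tag{3}$$

where the supremum runs over all nonexpansive networks, their layers $l$, and all streams with $V>0$.

### 3.2 Threshold-Based Differential Neurons

Consider the differential multi-threshold neuron of Huang et al. (2025) in a bias-free network started from zero. At step $t$ it receives $t(y[t]-y[t-1])$. By induction, its two stored potentials equal $y[t-1]-z[t-1]$ and $(t-1)(y[t-1]-z[t-1])$. Its membrane potential before firing is the sum of these three terms, namely $t(y[t]-z[t-1])$. If $\lambda$ is its smallest positive threshold, then

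$$z[t]=\begin{cases}z[t-1]&\text{if }|y[t]-z[t-1]|<\lambda/t,\\ y[t]&\text{if }|y[t]-z[t-1]|=\lambda/t.\end{cases}\tag{4}$$

We will need only these two cases.

For streams, one normally uses a threshold that does not shrink. A *fixed-threshold neuron* of step $\lambda$ is any rule

$$z[t]=z[t-1]+\varphi(y[t]-z[t-1]),\qquad\varphi(\pm\lambda)=\pm\lambda,\quad\varphi=0\text{ on }[-\tfrac{2\lambda}3,\tfrac{2\lambda}3].\tag{5}$$

This includes the neuron above with its factor $1/t$ frozen. It also includes the policy of Dutson et al. (2022), with $\lambda$ slightly above their threshold.

## 4 Method

The main result of this section is the following.

**Theorem 4.1.** There is an absolute constant $c>0$ such that, for all $T\ge2$ and $0<\theta\le1$,

$$c\,\frac{\log^3T}{\theta^2}\;\le\;\inf_{\mathcal N}\operatorname{cost}(\mathcal N)\;\le\;\frac{2(1+\log T)^3}{\theta^2},\tag{6}$$

where the infimum is over all neuron models of tolerance $\theta$.

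We first show that the neurons of Section 3.2 have no such upper bound. We then construct the new neuron and prove its optimality. Theorem 4.1 is the combination of Theorems 4.4 and 4.7.

### 4.1 Spike Avalanches in Differential Coding

**Theorem 4.2.** There are bias-free ReLU networks with all $\|W^l\|\le1$ that behave as follows.

(a) Take any fixed-threshold neuron of step $0<\lambda\le1/2$, and any depth. On a three-pixel binary stream with one event per step, layer $l$ emits at least $(4/3)^{l-1}/(2\lambda^2)$ spikes at every step $t>l$.

(b) Take the neuron (4) with $0<\lambda\le1$, and let $T\ge64$ be divisible by 4. On an input that is constant for $t\ge1$, the first layer emits $2T$ spikes, and each layer $l\le T/4$ emits at least $(5/4)^{l-1}T/4$ spikes.

The proof is given in Appendix A. Taking $l=T-1$ in (a) shows that the cost of a fixed-threshold neuron is exponential in $T$. The cause is the neuron's silence: it holds a peak value after its target has fallen back, and this amplifies the signal.

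### 4.2 Dyadic Differential Coding

For $t\ge1$, let $p(t)$ be $t$ with its lowest nonzero binary digit cleared. For example, $p(12)=8$ and $p(8)=0$.

**Definition 4.3.** Let $h=\lfloor\log T\rfloor+1$ and $\delta=\theta/h$. Write $[a]_\delta$ for $a$ rounded toward zero to a multiple of $\delta$. The *dyadic differential neuron* is given by $z[0]=y[0]$ and

$$e[t]=\big[\,y[t]-y[p(t)]\,\big]_\delta,\qquad z[t]=z[p(t)]+e[t].\tag{7}$$

At step $t$ it emits $|z[t]-z[t-1]|/\delta$ signed spikes of amplitude $\delta$.

**Theorem 4.4.** The dyadic differential neuron has tolerance $\theta$. For every network and every stream, layer $l$ emits at most $2h^3\Gamma_l^2V/\theta^2$ spikes of amplitude $\delta$.

The proof is given in Appendix B. The neuron never enlarges the increment between times $p(t)$ and $t$. All layers use the same pairs of times, so this property passes through the network with no loss at any layer.

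The maps $F^l$ need not act coordinatewise, and the proof is unchanged if some coordinates are passed on exactly and not counted. Residual connections, normalization and attention are therefore covered, with their Lipschitz constants taken over the values that occur.

### 4.3 Optimality

For one layer, a threshold rule needs only $2h^2V/\theta^2$ spikes (Appendix F). The lower bound must therefore use depth.

In this subsection, paths start at $y[0]=0$ and are viewed as vectors in $\mathbb R^T$. Let $u_i[t]=\mathbf 1\{t\ge i\}$ be the path of a pixel that turns on at step $i$, and put $G=\sum_{i=1}^Tu_iu_i^\top$.

The dyadic neuron is controlled by the quadratic form $\delta^{-2}\sum_t(y[t]-y[p(t)])^2$. This form bounds the number of spikes up to a factor of 2, and the neuron does not increase it. The first lemma says that any form with such properties, for any neuron, must be large on single events.

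**Lemma 4.5.** There is an absolute constant $c_0\in(0,1]$ with the following property. Let $T\ge4$, let $\mathcal N$ have tolerance 2, and let $q$ be a positive definite quadratic form with

$$S(\mathcal Ny)+q(\mathcal Ny)\le8\,q(y)\qquad\text{for all }y\in\mathbb R^T.\tag{8}$$

Then $\sum_iq(u_i)\ge c_0T\log^3T$.

By duality, the absence of a small form yields a family of paths that the neuron amplifies.

**Lemma 4.6.** Let $T\ge4$, let $\mathcal N$ have tolerance 2, and suppose that $A=\frac{c_0}3\log^3T\ge1$. Then there are paths $y_1,\dots,y_m$, with $m$ and all $\|y_a\|$ at most $T^{O(1)}$, such that $z_a=\mathcal Ny_a$ and $S_*=\sum_aS(z_a)$ satisfy $S_*\ge AT$ and

$$8\sum_ay_ay_a^\top\;\preceq\;\sum_az_az_a^\top+\frac{3S_*}{AT}\,G.\tag{9}$$

Inequality (9) allows each layer to drive twice as many copies of the family as it contains, using a small share of the input. Repeating this step gives the lower bound.

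**Theorem 4.7.** Let $T\ge2$ and $0<\theta\le1$. For every neuron model of tolerance $\theta$, there are a bias-free ReLU network with all $\|W^l\|\le1$ and a binary stream with $V>0$ such that

$$S^L\ge c\,V\log^3T/\theta^2 .$$

The network has depth $O(\log(T/\theta))$ and width $(T/\theta)^{O(1)}$, and all constants are absolute.

Lemmas 4.5 and 4.6 and Theorem 4.7 are proved in Appendices C, D and E.

The proof of Theorem 4.7 uses the tolerance only on nonnegative paths that start at zero. Each such path is the output of a nonexpansive one-neuron ReLU network on some stream. Hence the lower bound applies to every model that guarantees output error $\theta$ on those networks.

### 4.4 Implementation and Energy

Algorithm 1 implements (7) with a stack of at most $h+1$ pairs. All spikes have the same amplitude, so synapses perform only additions.

> **Algorithm 1: Step $t$ of the dyadic differential neuron**
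>
> *State:* a stack, initially containing $(y[0],0)$.
>
> 1. Let $j$ be the number of trailing binary zeros of $t$. Pop $j$ pairs, and let $a$ be the sum of their second entries.
> 2. The top pair now has first entry $y[p(t)]$. Compute $e=[\,y[t]-y[p(t)]\,]_\delta$ and push $(y[t],e)$.
> 3. Emit $|e-a|/\delta$ spikes with the sign of $e-a$.

Unlike a threshold neuron, this neuron may fire while its encoded value is still accurate, in order to withdraw earlier corrections.

Following Huang et al. (2025), we count only synaptic operations, at energy $E_{\rm AC}$ per addition and $E_{\rm MAC}$ per multiply-accumulate. Consider a layer of width $n$ and uniform fan-out in a nonexpansive network. Compared with running the ANN at every step, its outgoing synapses use a fraction at most

$$\frac{E_{\rm AC}}{E_{\rm MAC}}\cdot\frac{2h^3}{\theta^2}\cdot\frac{V}{nT}$$

of the energy, whatever the depth of the layer.

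## 5 Conclusion

For nonexpansive networks and a shared deterministic neuron of tolerance $\theta$, the optimal worst-case cost of an input event is $\Theta(\log^3T/\theta^2)$ spikes in the busiest layer. Threshold-based differential neurons can need exponentially more, and dyadic differential coding attains the optimal order without training.

The results have some limitations. The upper bound is amortized, allows several spikes per step, and needs a shared clock and $O(\log T)$ registers per neuron. For general networks it carries the factor $\Gamma_l^2$, which can be large. The lower bound does not cover randomized neurons, rules that vary between neurons or are tuned to the weights, or rules that coordinate a whole layer. Its constant is not optimized. We have not measured how often avalanches occur in trained networks. Whether randomization can remove one logarithm remains open.

## A Proof of Theorem 4.2

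Both parts use the following observation. Suppose a layer consists of $m$ copies of a block of neurons. The map that averages these copies, applies a matrix $K$, and writes the result to $m'$ copies has squared norm $\|K\|^2m'/m$. All targets below are nonnegative, so the ReLUs do not alter them.

**(a)** Let $\sigma_t=0$ for $t\le0$. For $t\ge1$, let $\sigma_t$ have period 4 with

$$\sigma_1=(0,0,1),\quad\sigma_2=(1,0,1),\quad\sigma_3=(1,1,1),\quad\sigma_4=(0,1,1).$$

The input is $x[t]=\sigma_t$. The matrix

$$K=\begin{pmatrix}1/2&1/2&0\\-1/2&1/2&1/2\\1/3&-1/3&2/3\end{pmatrix}$$

has orthogonal rows, and $\|K\|^2=3/4$. For $t=1,\dots,6$, the vectors $K\sigma_t-\sigma_{t-2}$ are

$$(0,\tfrac12,\tfrac23),\ (\tfrac12,0,1),\ (1,\tfrac12,-\tfrac13),\ (-\tfrac12,1,-\tfrac23),\ (-1,-\tfrac12,-\tfrac13),\ (\tfrac12,-1,0),$$

and then the last four repeat. Keeping only the entries $\pm1$ gives $\sigma_{t-1}-\sigma_{t-2}$ in each case. By (5) and induction on $t$, three neurons with target $\lambda K\sigma_t$ therefore output $\lambda\sigma_{t-1}$.

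Let the first layer have $m_1=\lfloor4/(3\lambda^2)\rfloor$ triples, each with target $\lambda Kx[t]$. Let layer $l+1$ have $m_{l+1}=\lfloor4m_l/3\rfloor$ triples, connected through $K$ as in the observation. All weight matrices have norm at most 1.

Each triple in layer $l$ outputs $\lambda\sigma_{t-l}$, so the layer emits $m_l$ spikes at each step $t>l$. Finally, $m_{l+1}-2\ge\frac43(m_l-2)$ and $m_1-2\ge\frac4{3\lambda^2}-3\ge\frac1{2\lambda^2}$.

**(b)** Put $m_1=4$ and $m_{l+1}=\lfloor5m_l/4\rfloor$. Layer $l$ has $m_l$ copies of a neuron for each index $i\in[T/2+l,\,T]$. We arrange that neuron $i$ outputs $(\lambda/i)u_i$, where $u_i[t]=\mathbf 1\{t\ge i\}$.

The first weight matrix is the identity. The input of neuron $i$ is 0 at $t=0$ and $\lambda/i$ afterwards. By (4), this neuron fires exactly once, at step $i$, and has the required output.

In each later layer, give neuron $i$ the target

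$$\frac\lambda i\cdot\frac{2u_{i-1}+3u_i-u_{i+1}}5,\qquad u_{T+1}=0 .$$

In units of $\lambda/i$, the target is 0 before step $i-1$, equals $2/5$ at step $i-1$ and 1 at step $i$, and equals $4/5$ afterwards. Since $T<2i$, rule (4) again gives the output $(\lambda/i)u_i$.

Row $i$ of the connecting matrix has entries $\frac25(1-\frac1i)$, $\frac35$ and $-\frac15(1+\frac1i)$. The convolution with taps $(2,3,-1)/5$ has squared norm

$$\max_\omega\frac{18+6\cos\omega-8\cos^2\omega}{25}=\frac{153}{200}.$$

The terms in $1/i$ contribute norm at most $3/160$, because $i\ge32$. As $\sqrt{153/200}+3/160<\sqrt{4/5}$, all weight matrices have norm at most 1.

Layer $l$ emits $m_l(T/2-l+1)$ spikes, and $m_{l+1}-3\ge\frac54(m_l-3)$ gives $m_l\ge(5/4)^{l-1}$. ∎

## B Proof of Theorem 4.4

The chain $t,p(t),p(p(t)),\dots$ reaches 0 in at most $h$ steps. Each step adds less than $\delta$ to the error, so $|z[t]-y[t]|\le h\delta=\theta$.

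A time $s\ge1$ lies on the chain of $t$ exactly when $s\le t<2s-p(s)$. Hence $e[s]$ is added to $z$ once and removed at most once. Since $e[s]/\delta$ is an integer, the number of spikes of one neuron is at most

$$2\sum_s|e[s]|/\delta\le2\sum_se[s]^2/\delta^2 .$$

Rounding toward zero does not increase absolute values. Therefore

$$\|z^l[t]-z^l[p(t)]\|\le\|y^l[t]-y^l[p(t)]\|\le\Lambda_l\,\|z^{l-1}[t]-z^{l-1}[p(t)]\|,$$

and by induction $\|e^l[t]\|\le\Gamma_l\|x[t]-x[p(t)]\|$.

Inputs lie in $[0,1]$, so

$$\|x[t]-x[p(t)]\|^2\le\sum_{p(t)<s\le t}\|x[s]-x[s-1]\|_1 .$$

The intervals $(p(t),t]$ have $h$ possible lengths, and those of equal length are disjoint. Thus $\sum_t\|e^l[t]\|^2\le h\Gamma_l^2V$. The layer emits at most $2h\Gamma_l^2V/\delta^2=2h^3\Gamma_l^2V/\theta^2$ spikes. ∎

## C Proof of Lemma 4.5

We raise the target by a small amount on each of many nested intervals. The neuron has to follow, and by causality it must respond on each interval without knowing which smaller interval comes next. This limits how many intervals can be raised cheaply in terms of $q$. We then show that there are many such intervals if $\sum_iq(u_i)$ is small.

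Note that (8) gives $\mathcal N0=0$. All intervals below are nonempty intervals of integers in $[1,T]$.

### C.1 Stable Intervals

By Cholesky factorization, $q(g)=\|Cg\|^2$ for an invertible lower-triangular matrix $C$. Write $\hat g=Cg$. For every $s$, the restrictions of $g$ and $\hat g$ to $[1,s]$ determine each other. Define

$$c_s(g)=\hat g[s]^2+\mathbf 1\{g[s]\ne g[s-1]\}.$$

This depends only on $g[1],\dots,g[s]$, and it satisfies

$$\sum_sc_s(g)=q(g)+S(g),\qquad c_s(g-g')\le2c_s(g)+2c_s(g').$$

For an interval $J$ and $s\in J$, let $w_J(s)$ be the number of $t\in J$ with $t\ge s$. Put

$$E_J(g)=\sum_{s\in J}w_J(s)\hat g[s]^2,\qquad\kappa_J(g)=\frac1{|J|}\sum_{s\in J}w_J(s)c_s(g),\qquad\beta(J)=\max_g\frac{\big(\sum_{t\in J}g[t]\big)^2}{|J|\,E_J(g)} .$$

The maximum is over paths that vanish before $J$ but not identically on $J$. For such paths, $E_J$ is a positive definite form in the values on $J$. So the maximum is attained and is positive.

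Call $J$ *stable* if $\beta(J')^2|J'|\le\beta(J)^2|J|$ for every suffix $J'$ of $J$.

**Lemma C.1.** If $J$ is stable and $g$ vanishes before $J$, then

$$\sum_{t\in J}g[t]\le|J|\,\beta(J)^{1/2}\,\kappa_J(g)^{3/4}.$$

*Proof.* Write $\kappa=\kappa_J(g)$. We may assume that $g$ is nonzero somewhere on $J$. Let $s$ be the first such point, and let $J'$ be the suffix that starts at $s$. The path changes at $s$, so $|J'|=w_J(s)\le\kappa|J|$. Also $E_{J'}(g)\le\kappa|J|$. By stability,

$$\Big(\sum_{t\in J}g[t]\Big)^2\le\beta(J')|J'|\,E_{J'}(g)\le\beta(J)\sqrt{|J||J'|}\;\kappa|J|\le\beta(J)|J|^2\kappa^{3/2}.\qquad∎$$

The definition of $\beta$ alone would give the exponent $1/2$. Counting spikes improves it to $3/4$, and the next lemma depends on this improvement.

### C.2 Packing of Stable Intervals

Call a set of intervals *well nested* if any two members are disjoint or nested, and if $J'\subsetneq J$ implies that at least $|J'|$ points of $J$ lie after $J'$.

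**Lemma C.2.** Let $\mathcal F$ be a well nested set of stable intervals with $\rho\le\beta(J)<2\rho$. Then $N=\sum_{J\in\mathcal F}|J|$ is at most $4\cdot10^6\,T/\sqrt\rho$.

*Proof.* Let $\varepsilon=10^{-6}$. For each $J\in\mathcal F$, scale a maximizer for $\beta(J)$ and modify it after $J$ to obtain a path $f_J$ such that $\hat f_J$ is supported in $J$ and

$$E_J(f_J)=\varepsilon^2|J|,\qquad\sum_{t\in J}f_J[t]=\varepsilon|J|\sqrt{\beta(J)} .$$

Define

$$y_J=\sum_{J'\in\mathcal F,\;J'\supseteq J}f_{J'},\qquad z_J=\mathcal Ny_J,\qquad d_J=z_J-z_{J^*}.$$

Here $J^*$ is the smallest member that strictly contains $J$, and $y_{J^*}=z_{J^*}=0$ if there is none. The path $y_J-y_{J^*}=f_J$ vanishes before $J$. By causality, so does $d_J$.

*Step 1: The neuron must respond.* If $J'$ is the smallest member containing $t$, then $\sum_{J\ni t}d_J[t]=z_{J'}[t]$ and $\sum_{J\ni t}f_J[t]=y_{J'}[t]$. These differ by at most 2. Summing over $t$ gives

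$$\sum_{J\in\mathcal F}\sum_{t\in J}d_J[t]\ge\varepsilon\sqrt\rho\,N-2T.\tag{10}$$

*Step 2: Test paths of small energy.* For each $t\in[1,T]$, define a path $v_t$ by

$$\hat v_t[s]=\mathbf 1\{s\le t\}\sum_{J\in\mathcal F,\;J\ni t}\hat f_J[s].$$

Fix $s$, and let $J_1\supsetneq\dots\supsetneq J_\nu$ be the members that contain $s$. Put $w_k=w_{J_k}(s)$, $J_{\nu+1}=\emptyset$ and $w_{\nu+1}=0$. Because $\mathcal F$ is well nested, $w_{k+1}\le w_k/2$.

There are $w_k-w_{k+1}\in[w_k/2,\,w_k]$ times $t\ge s$ in $J_k\setminus J_{k+1}$. For such a $t$, the members containing $t$ are $J_1,\dots,J_k$ and possibly some intervals that start after $s$. Hence

$$v_t=y_{J_k}\quad\text{and}\quad\mathcal Nv_t=z_{J_k}\qquad\text{on }[1,s].\tag{11}$$

If $t<s$ or $t\notin J_1$, then $\hat v_t[s]=0$. It follows that

$$\sum_t\hat v_t[s]^2\le\sum_kw_k\Big(\sum_{i\le k}\hat f_{J_i}[s]\Big)^2\le12\sum_kw_k\hat f_{J_k}[s]^2 .$$

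The last step is Young's convolution inequality, using $\sqrt{w_k}\le2^{-(k-i)/2}\sqrt{w_i}$ and $(1-2^{-1/2})^{-2}<12$. Summing over $s$ gives

$$\sum_tq(v_t)\le12\sum_JE_J(f_J)=12\varepsilon^2N.\tag{12}$$

*Step 3: The responses are cheap.* For the same $s$, the properties of $c_s$ and (11) give

$$\sum_kw_kc_s(d_{J_k})\le2\sum_k(w_k+w_{k+1})c_s(z_{J_k})\le3\sum_kw_kc_s(z_{J_k})\le6\sum_tc_s(\mathcal Nv_t).$$

Sum over $s$, and apply (8) to each $v_t$. With (12), this yields

$$\sum_J|J|\,\kappa_J(d_J)\le48\sum_tq(v_t)\le576\,\varepsilon^2N .$$

*Step 4: Cheap responses are small.* By Lemma C.1 and the concavity of $\kappa\mapsto\kappa^{3/4}$,

$$\sum_J\sum_{t\in J}d_J[t]\le\sqrt{2\rho}\,N\,(576\,\varepsilon^2)^{3/4}\le\tfrac12\varepsilon\sqrt\rho\,N .$$

Comparing with (10) gives $N\le4T/(\varepsilon\sqrt\rho)$. ∎

### C.3 Extracting a Well Nested Set

Say that $J$ has *scale* $j$ if $2^j\le|J|<2^{j+1}$.

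**Lemma C.3.** Given any set of intervals, let $U_j$ be the union of its members of scale $j$. Then it has a well nested subset of total length at least $\frac1{20}\sum_j|U_j|$.

*Proof.* For each $j$, take a minimal cover of $U_j$ by members of scale $j$, ordered from left to right. Its odd-numbered intervals are pairwise disjoint, and so are its even-numbered intervals. Keep the group with the larger total length. Then keep only the scales in the best residue class modulo 5. The total length kept is at least $\frac1{10}\sum_j|U_j|$.

Let $J$ and $J'$ be kept intervals of scales $j>i$. Say that $J'$ *conflicts* with $J$ if they intersect and the pair is not well nested. In that case $J'$ contains the first point of $J$ or meets the last $2^{i+1}$ points of $J$.

The kept intervals of scale $i$ are disjoint. Hence those that conflict with $J$ have total length at most $2^{i+1}+3\cdot2^{i+1}=8\cdot2^i$. Summing over $i=j-5,j-10,\dots$ gives at most $\frac8{31}2^j<|J|/2$.

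Delete every interval that conflicts with a longer one. At most half of the total length is lost, and the remaining set is well nested. ∎

### C.4 Completing the Proof

Put $D=\sum_iq(u_i)$ and $H=\lfloor\log T\rfloor-1$. Then $T/4<2^H\le T/2$ and $H\ge\frac13\log T$. Consider the dyadic intervals $I\subseteq[1,2^H]$ with $|I|\ge2$. Their total length is $H2^H$.

Let $\chi_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and 0 elsewhere. The path $\tau_I=\sum_i\chi_I(i)u_i$ is a tent supported in $I$, and $\sum_t\tau_I[t]=|I|^2/4$.

The vectors $\chi_I/\sqrt{|I|}$ are orthonormal, and $D$ is the trace of the positive form $\chi\mapsto q(\sum_i\chi(i)u_i)$. Therefore

$$\sum_Iq(\tau_I)/|I|\le D .$$

Put $\mu=2D/(H2^H)$, and call $I$ *good* if $q(\tau_I)\le\mu|I|^2$. The other intervals have total length at most $D/\mu$. So the good ones have total length at least $H2^H/2$.

Let $\rho_0=1/(64\mu)$. For $k\ge0$, let $U_{j,k}$ be the union of all stable intervals of scale $j$ with $2^k\rho_0\le\beta(J)<2^{k+1}\rho_0$. Lemmas C.2 and C.3 give

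$$\sum_j|U_{j,k}|=O\big(T\sqrt\mu\;2^{-k/2}\big).\tag{13}$$

Now take a good interval $I=(a,a+2^i]$ and a time $t\in(a+2^i,a+2^{i+1}]\subseteq[1,T]$. The interval $\bar I=(a,t]$ satisfies $|I|\le|\bar I|\le2|I|$. Testing with $\tau_I$ gives

$$\beta(\bar I)\ge\frac{|I|^4/16}{|\bar I|^2\,q(\tau_I)}\ge\rho_0 .$$

Let $J$ be a suffix of $\bar I$ that maximizes $\beta(J)^2|J|$. Then $J$ is stable, contains $t$, and satisfies $\beta(J)^2|J|\ge\rho_0^2|\bar I|$. In particular, $2^k\rho_0\le\beta(J)<2^{k+1}\rho_0$ for some $k\ge0$, and $2^{i-2k-2}\le|J|\le2^{i+1}$. Thus

$$t\in U_{j,k}\quad\text{for some }j\text{ with}\quad j-1\le i\le j+2k+2 .$$

The pair $(i,t)$ determines $I$. So each triple $(j,k,t)$ arises from at most $2k+4$ pairs $(I,t)$. Each good $I$ gives $|I|$ pairs. Counting them and using (13),

$$\frac{H2^H}2\le\sum_{k\ge0}(2k+4)\sum_j|U_{j,k}|=O(T\sqrt\mu).$$

Hence $\mu=\Omega(H^2)$, and $D=\mu H2^H/2=\Omega(T\log^3T)$. ∎

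## D Proof of Lemma 4.6

Let $U$ be the matrix with rows $u_i^\top$, so that $G=U^\top U$. Each coordinate of a vector $v$ is a difference of consecutive coordinates of $Uv$, with a zero appended. So $\|v\|\le2\|Uv\|$, that is, $G\succeq I/4$. Also $\operatorname{tr}G\le T^2$.

Put $R=8T(T+64AT^2)$ and $\mathcal Y=\{y:\|y\|^2\le R,\ \mathcal Ny\ne0\}$. This set contains $3u_1$, so it is nonempty. Writing $z=\mathcal Ny$, define

$$X(y)=\frac{S(z)}{AT}\,G+zz^\top-8yy^\top .$$

*Step 1: Separation.* We claim that the convex hull of $X(\mathcal Y)$ contains a matrix $X\succ-G/(AT)$. Suppose not. Then a nonzero symmetric matrix $Q$ separates the hull from the open convex set $\{X\succ-G/(AT)\}$. The functional $\operatorname{tr}(Q\,\cdot)$ is bounded below on this open set, so $Q\succeq0$. Normalize $Q$ so that $\operatorname{tr}(QG)=AT$. The separation then reads

$$S(z)+z^\top Qz-8y^\top Qy\le-1\qquad\text{for all }y\in\mathcal Y.\tag{14}$$

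Let $q$ be the positive definite form with matrix $Q'=Q+I/(8T)$. Then

$$\sum_iq(u_i)=\operatorname{tr}(Q'G)\le2AT,\qquad\|Q'\|\le4\operatorname{tr}(Q'G)\le8AT .$$

We check (8) in three cases, using $\|z-y\|^2\le4T$.

- If $z=0$, then (8) is trivial.
- If $y\in\mathcal Y$, then $\|z\|^2-8\|y\|^2\le8T$, so (8) follows from (14).
- If $\|y\|^2>R$, then $q(y)\ge T+64AT^2$. Hence $S(z)+q(z)\le T+2q(y)+2q(z-y)\le3q(y)$.

Since $2AT<c_0T\log^3T$, this contradicts Lemma 4.5. The claim follows.

*Step 2: Integer multiplicities.* By Carathéodory's theorem, the matrix in the claim is a convex combination of at most $T^2$ matrices $X(y_b)$, with weights $\pi_b$. Every $S(z_b)$ is at least 1, so

$$8\sum_b\pi_by_by_b^\top\preceq\sum_b\pi_bz_bz_b^\top+\frac{2\sum_b\pi_bS(z_b)}{AT}\,G .$$

Multiply by $M=32AT^3R$, and list each $y_b$ exactly $\lceil M\pi_b\rceil$ times. Then $S_*\ge M\ge AT$. Rounding up can only increase the right side. It increases the left side by at most

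$$8T^2R\,I\preceq32T^2R\,G\preceq\frac{S_*}{AT}\,G .$$

This proves (9). The list has at most $M+T^2$ entries, and both $M$ and $R$ are $T^{O(1)}$. ∎

## E Proof of Theorem 4.7

Suppose first that $T<4$ or $A<1$. Then $T$ is bounded by an absolute constant. Turn on nine pixels at step 1, and give $\lfloor\theta^{-2}\rfloor$ neurons the target $3\theta$, which needs weights of norm at most 1. Every one of these neurons must fire. So $S^1\ge V/(18\theta^2)$, which suffices.

Now let $T\ge4$ and $A\ge1$. Measure all values in units of $\theta$. The given model $\mathcal N_0$ then has tolerance 1, and an active pixel has value $1/\theta$. Define

$$\mathcal Ny=\mathcal N_0(\operatorname{ReLU}(y))-\mathcal N_0(\operatorname{ReLU}(-y)).$$

This is a neuron model of tolerance 2, and it changes only when one of its two halves does. Apply Lemma 4.6 to $\mathcal N$. Put

$$Y=\sum_ay_ay_a^\top,\qquad Z=\sum_az_az_a^\top,\qquad\gamma=\frac{3S_*}{AT}\ge3,\qquad R=\max_a\|y_a\|^2 .$$

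Then $8Y\preceq Z+\gamma G$ and $Y\preceq4mR\,G$.

*Step 1: The layers.* Let $L$ be the least positive integer with $2^L\ge\max\{4T^2L^2,\,16mR,\,\theta^{-2}\}$. Then $L=O(\log(T/\theta))$. Define

$$\alpha_L=0,\qquad\alpha_l=\alpha_{l+1}+2T+\sqrt{2^{l-1}\gamma}\quad(l<L).$$

We prescribe the following pre-activation paths for layer $l$:

- the $T$ *carriers* $\alpha_lu_1,\dots,\alpha_lu_T$;
- $2^l$ copies of each of the paths $y_a$ and $-y_a$, for $1\le a\le m$.

Let $P_l$ be the matrix with these rows. Let $O_l$ be obtained from it by applying ReLU and then $\mathcal N_0$ to each row. We have

$$P_l^\top P_l=\alpha_l^2G+2^{l+1}Y .$$

*Step 2: The outputs.* The carrier rows of $O_l$ form a matrix $\alpha_lU+\Delta$, where $U$ is as in Appendix D and the entries of $\Delta$ lie in $[-1,1]$. For every $v$,

$$\|(\alpha_lU+\Delta)v\|\ge\alpha_l\|Uv\|-T\|v\|\ge(\alpha_l-2T)\|Uv\| .$$

The two outputs $o,o'$ that belong to $y_a$ and $-y_a$ satisfy $o-o'=z_a$. Hence $oo^\top+o'o'^\top\succeq\frac12z_az_a^\top$. For $l<L$, we obtain

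$$O_l^\top O_l\succeq(\alpha_l-2T)^2G+2^{l-1}Z\succeq\alpha_{l+1}^2G+2^{l-1}(\gamma G+Z)\succeq P_{l+1}^\top P_{l+1}.$$

*Step 3: The weights.* If $P^\top P\preceq O^\top O$, then $Ov\mapsto Pv$ is a well-defined contraction on the range of $O$. Extending it by zero on the orthogonal complement gives a matrix $W$ with $\|W\|\le1$ and $P=WO$ (Douglas, 1966). This provides $W^2,\dots,W^L$.

For the first layer, put $E=2^L\gamma$. Summing the recursion gives $\alpha_1\le2TL+2\sqrt E\le3\sqrt E$. Therefore

$$P_1^\top P_1\preceq(9E+16mR)\,G\preceq10E\,G .$$

Let the input start at zero and turn on $B=\lceil10E\theta^2\rceil\le11E\theta^2$ new pixels at each step. Its matrix of paths $O_0$ satisfies $O_0^\top O_0=B\theta^{-2}G\succeq P_1^\top P_1$. So $W^1$ exists as well. Since $\mathcal N_0$ is deterministic, induction on $l$ shows that the converted network has exactly the prescribed paths.

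*Step 4: The count.* The stream has

$$V=BT\le33\cdot2^LS_*\theta^2/A$$

events, and the last layer emits at least $2^LS_*$ spikes. Hence

$$\frac{S^L}V\ge\frac A{33\,\theta^2}=\frac{c_0\log^3T}{99\,\theta^2}.$$

The input dimension $BT$ and the widths $T+2^{l+1}m$ are $(T/\theta)^{O(1)}$. ∎

## F The Bound for One Layer

Consider the first layer of a nonexpansive network. Let each neuron set $z[t]=y[t]$ when $|y[t]-z[t-1]|\ge\theta$, and stay silent otherwise.

Between consecutive updates of a neuron, counting time 0 as an update, its target changes by at least $\theta$. This time interval is a disjoint union of at most $2h$ dyadic intervals $I$. By Cauchy–Schwarz, the increments $\Delta_Iy$ over these intervals satisfy $\theta^2\le2h\sum_I(\Delta_Iy)^2$.

Different spikes of one neuron use different intervals. Summing over all spikes and neurons, and then over the $h$ dyadic lengths as in Appendix B, gives

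$$\theta^2S^1\le2h\sum_{I\subseteq[1,T]}\|\Delta_Ix\|^2\le2h^2V .\qquad∎$$
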